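# The capacity of connectionist energy functions without spurious local minima

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetric connectionist network stops at a local minimum of its energy. We ask how many hidden units it needs if its local minima are to be exactly the models of a well formed formula (WFF), or exactly a given list of patterns. The weights may have unrestricted precision.

For fixed $\varepsilon>0$ and with high probability, $(1/8-\varepsilon)n^2$ random patterns of $n$ bits are exactly the visible parts of the local minima of a quadratic energy function with $O(\log n)$ hidden units, and all these minima are strict. Without hidden units the limit is linear in $n$. Both orders of magnitude are optimal: $o(n)$ hidden units cannot hold $(1/2+\varepsilon)n^2$ random patterns, and strict minima for $n^{1+\varepsilon}$ of them require $\Omega(\log n)$ hidden units.

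Every satisfiable WFF of $n$ variables is represented in the same way with $O(2^{n/3})$ hidden units. This is optimal, while representation by global minima needs $\Omega(2^{n/2}/\sqrt n)$ in the worst case. Any $M$ patterns can be held with $O(n+(Mn)^{1/3})$ hidden units, in a network that also moves from a prescribed encoding of any cue to a nearest pattern under every order of single-unit updates. Finally, quadratic functions of $N$ variables have $2^{(1/2+o(1))N^3}$ different sets of local minima.

## Contents

1. Introduction
2. Local minima and WFFs
3. Storing quadratically many patterns with few hidden variables
4. Storing an arbitrary WFF
5. Summary and conclusions

A. Proofs

## 1. Introduction

In a Hopfield network [2] the units change state one at a time, and each change lowers a quadratic energy. Such a network serves as a memory when its resting states are the desired patterns. It serves as a reasoning device when they are the truth assignments that satisfy a knowledge base.

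Pinkas [1] proved that the models of any satisfiable WFF are the *global* minima of a quadratic energy function with hidden variables, and studied how the number of hidden variables trades against the order of the function. He also noted the obstacle to using this construction. A network may stop at a local minimum that is not a model, and it cannot tell this from a contradiction.

This report requires that there be no such spurious minima, and determines the cost of the requirement. One might expect larger networks. In the worst case they are exponentially smaller, because the local minima of $N$ units can carry on the order of $N^3$ bits, while the global minima carry only $O(N^2\log N)$.

Without hidden units, at most about $2n$ random patterns can be strictly stable in $n$ units, whatever the precision of the weights [3], [4]. Abu-Mostafa and St. Jacques [5] showed that there are $2^{\Theta(N^3)}$ networks with different transition rules, but that no more than $N$ arbitrary patterns can be made stable. Sharp counts of transition rules for unconstrained weights appear in [6]. Larger memories have been obtained with a hidden unit for each pattern [7], or with patterns that share a structure [8], [9]. For global minima without hidden units, see [10], [11]. Anthony, Boros, Crama and Gruber [12] proved that $\Theta(2^{n/2})$ hidden variables are needed in the worst case if all values of an energy function are to be preserved.

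Our conclusions, for weights of unrestricted precision, are these.

1. With high probability, $\Theta(\log n)$ hidden units are necessary and sufficient to make a small constant times $n^2$ random patterns strict local minima, with no spurious minima (Theorems 3.1 and 3.2).
2. For each fixed order $k\ge2$, the hardest satisfiable WFFs of $n$ variables need $\Theta(2^{n/(k+1)})$ hidden units (Theorem 4.1).
3. The cubic capacity can be used for content-addressable retrieval. In particular, $O(n)$ units hold any $n^2$ patterns and, from a prescribed initial state, find one nearest to a cue (Theorem 4.2).
4. The sets of local minima of quadratic functions of $N$ variables carry $(1/2+o(1))N^3$ bits (Theorem 4.3).

Several ingredients are borrowed. We use Odlyzko's theorem on random sign vectors [10], and we count with it as Zuev did [13]. Reading data from the digits of a weight is familiar from analog computation [14]. The two alternating circuits of Lemma 4.1 come from the theory of local search [15], [16]. Symmetric networks are also known to simulate convergent asymmetric ones from a chosen initial state [17], [18]. We need to control all local minima as well, with linear overhead, so we prove that lemma in full.

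Section 2 converts a system of tests into an energy function without spurious minima. Section 3 makes the visible units perform these tests on one another, which is what saves the hidden units. Section 4 treats arbitrary WFFs, retrieval and counting. The longer proofs are in the appendix.

## 2. Local minima and WFFs

### 2.1. Energy functions store WFFs

All variables take values in $\{0,1\}$. Logarithms are to base 2, and $\operatorname{dist}$ is Hamming distance. *Random patterns* are independent and uniform in $\{0,1\}^n$. *With high probability* means with probability tending to 1 as $n\to\infty$.

**DEFINITION 2.1 (LOCAL MINIMA).** An *energy function of order $k$* is a real multilinear polynomial $E$ of degree at most $k$. We write $\partial_jE(z)$ for the value with $z_j=1$ minus the value with $z_j=0$. A state is a *local minimum* if no flip of one variable lowers $E$. It is *strict* if every such flip raises $E$. A *descent* is a sequence of flips, each lowering $E$, continued until a local minimum is reached.

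**DEFINITION 2.2 (STORING A SET).** Let $E$ have $n$ visible variables and some hidden ones. It *locally describes* $S\subseteq\{0,1\}^n$ if $S$ is the set of visible parts of its local minima. It *stores* $S$ if, in addition, all local minima are strict and have different visible parts. A WFF is identified with its set of models.

An extra hidden variable that occurs only in a positive linear term affects neither property. We can therefore pad a function to any larger number of hidden variables.

**EXAMPLE 2.1.** The global minima of $(A-B)^2+(B-C)^2+(C-D)^2$ are the models of $(A\leftrightarrow B)\wedge(B\leftrightarrow C)\wedge(C\leftrightarrow D)$. The function does not locally describe this WFF, since $0011$ is also a local minimum.

### 2.2. Converting a system of tests into an energy function

The next theorem allows two kinds of tests. Each test of the first kind costs a hidden variable. Tests of the second kind are performed by the variables already present, but a variable can perform its test only while its value is 0.

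**THEOREM 2.1.** *Let $k\ge2$. Let $g_1,\dots,g_m$ be polynomials of degree at most $k-1$ in $z\in\{0,1\}^N$, and let $Q$ be quadratic. Let $R$ consist of the states $z$ such that*

- *(T1) $g_l(z)\ge0$ for every $l$;*
- *(T2) $\partial_jQ(z)\ge0$ for every $j$ with $z_j=0$.*

*If $R$ is nonempty, it is stored by an energy function of order $k$ with $m+\lceil\log(N+1)\rceil+4$ hidden variables.*

**Method:** Put $\lambda=\lceil\log(N+1)\rceil$ and add variables $s_0,\dots,s_{\lambda-1}$. Write $u=(z,s)$ and
$$L(u)=\sum_jz_j+\sum_i2^is_i-N .$$
For each $z$, exactly one $s$ gives $L=0$. Fix $z^*\in R$, and let $u^*$ be its extension with $L=0$. Extend the list of the $g_l$ by the three functions $L$, $-L$ and $\operatorname{dist}(u,u^*)-1$.

Choose $\delta>0$ smaller than the absolute value of every negative value of any $g_l$ or $\partial_jQ$. Add alarm variables $a_1,\dots,a_{m+3}$ and a reset variable $d$, and set
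$$E=\Lambda L(L-1)+Q+\delta\sum_ju_j+\sum_la_l(g_l+\delta)+d\Big[K\operatorname{dist}(u,u^*)+K'\Big(1-2\sum_la_l\Big)\Big].$$
The constants are chosen in this order:

- $\Lambda>\delta+\max|\partial_jQ|$;
- $K$ exceeds every change that flipping one $u_j$ can cause in the first four terms;
- $K'$ exceeds $K(N+\lambda)$ and every value of every $g_l+\delta$.

**Proof:** The bracket is positive when all alarms are 0, and negative otherwise. So at a local minimum, $d=1$ exactly when some alarm is 1.

Suppose $d=1$. Then $\partial_{a_l}E=g_l+\delta-2K'<0$, so every alarm is 1. The choice of $K$ forces $u=u^*$. The resulting state is a strict local minimum.

Suppose $d=0$ and all alarms are 0. Raising $a_l$ changes $E$ by $g_l+\delta$. This is never zero, and it is positive exactly when $g_l\ge0$. So the alarms are stable exactly when (T1) holds, $L=0$ and $u\ne u^*$. Under these conditions there are three kinds of flips of $u$.

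- Lowering a variable, or raising $s_i$ with $i\ge1$, takes $L$ outside $\{0,1\}$. The first term grows by at least $2\Lambda$, so $E$ grows.
- Raising $s_0$ increases $E$ by $\delta$.
- Raising $z_j$ changes $E$ by $\partial_jQ+\delta$. This is never zero, and it is positive exactly when $\partial_jQ\ge0$.

Hence the local minima with $d=0$ are strict and correspond one to one to $R\setminus\{z^*\}$. □

If $Q=0$ and the $g_l$ have integer coefficients of $O(b)$ bits, we may take $\delta=1/2$ and double $E$. For fixed $k$, the weights are then integers of $O(b+\log(N+m))$ bits.

**COROLLARY 2.1.** *Every satisfiable WFF $\varphi$ is stored by a quadratic energy function with $O(\mathrm{length}(\varphi))$ hidden variables.*

**Proof:** As in [1], name each subformula by a variable. A constant number of linear inequalities defines each name, and one more makes the whole formula true. Apply Theorem 2.1 with $Q=0$. □

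This construction is given one model of $\varphi$. A polynomial-time construction from $\varphi$ alone would imply NP = coNP, since a local minimum that is not a model would certify unsatisfiability.

### 2.3. Counting sets of local minima

Any $m$ linear forms in $d$ real variables have at most $(2m+1)^d$ patterns of signs $+,0,-$. This follows by induction from the recurrence $f(m,d)\le f(m-1,d)+2f(m-1,d-1)$ for the maximal number of patterns.

**LEMMA 2.1.** *For fixed $k$, energy functions of order $k$ in $N$ variables have at most $2^{(1/k!+o(1))N^{k+1}}$ different sets of local minima.*

**Proof:** The local minima are determined by the signs of the $N2^{N-1}$ numbers $\partial_jE(z)$. These are linear forms in the $(1/k!+o(1))N^k$ coefficients of $E$. □

## 3. Storing quadratically many patterns with few hidden variables

One linear equation can single out a linear number of random patterns. Two visible units with proportional weights of opposite sign can test such an equation. A linear number of these pairs therefore holds quadratically many patterns, and the hidden units need only select a pair.

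The difficulty is that a test of kind (T2) disappears when its variable is 1. A few hidden units must certify that the selected pair, wherever it lies, has the value $00$. We achieve this by arranging the pairs in trees in which each pair checks its children.

### 3.1. Placing many patterns in one equation

**DEFINITION 3.1 (GENERIC LIST).** A list $p_1,\dots,p_m\in\{0,1\}^q$ is *generic* if its points are affinely independent, no two are at distance 1, and their affine hull contains no other point of $\{0,1\}^q$.

**LEMMA 3.1.** *Fix $\varepsilon>0$. A list of $m\le(1-\varepsilon)q$ independent uniform points is generic with probability $1-2^{-\Omega(q)}$.*

**Proof:** Pass to coordinates $\pm1$. Odlyzko [10] proved the following, uniformly for $m\le q-10q/\ln q$: the linear span contains a sign vector other than the $\pm p_i$ with probability $4\binom m3(3/4)^q+O((7/10)^q)$.

A subspace of dimension $i$ contains at most $2^i$ sign vectors, so the list is linearly dependent with probability at most $2^{m-q}$. If it is independent, no $-p_i$ lies in its affine hull. Two points are at distance 1 with probability at most $m^2q2^{-q}$. □

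**LEMMA 3.2.** *Let $p_1,\dots,p_m$ be generic. Let $\Psi$ be an injective real function on a finite set $\Omega$, and let $\omega_1,\dots,\omega_m\in\Omega$. There is an affine function $A$ such that the solutions of*
$$A(p)+\Psi(\omega)=0,\qquad (p,\omega)\in\{0,1\}^q\times\Omega,$$
*are exactly the pairs $(p_i,\omega_i)$. If $m\ge1$, all $q$ linear coefficients of $A$ can be made arbitrarily large in absolute value.*

**Proof:** Choose an affine $A_0$ with $A_0(p_i)=-\Psi(\omega_i)$. Choose an affine $V$ that vanishes at the $p_i$ and at no other point of the cube. It exists because each other point excludes only a proper subspace of the functions vanishing on the hull.

Take $A=A_0+TV$ with $T$ large. There is no solution with $p$ outside the list, and for $p=p_i$ the equation says $\Psi(\omega)=\Psi(\omega_i)$. Since $V$ vanishes at $p_1$ and at none of its neighbors, all linear coefficients of $V$ are nonzero. □

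### 3.2. Using the visible variables as tests

**THEOREM 3.1.** *Fix $0<\varepsilon<1/8$, and let $1\le M\le(1/8-\varepsilon)n^2$. With high probability, $M$ random patterns are stored by a quadratic energy function with $O(\log n)$ hidden variables. The constant depends only on $\varepsilon$.*

**Method:**

*Step 1: a forest of visible variables.* Fix an integer $\beta\ge1+1/\varepsilon$, so that $\beta\ge8$. Let $D$ be the largest integer with $\beta^{D-1}\le n/(80\log n)$, and put $r=\lfloor n/(4\beta^{D-1})\rfloor$. For large $n$,
$$19\log n\le r\le20\beta\log n .$$
Take $r$ complete $\beta$-ary trees with $D$ levels. A node of level $i$ is a sequence $\nu=(j_1,\dots,j_i)$ with $1\le j_1\le r$ and $1\le j_2,\dots,j_i\le\beta$. Its $j$-th child is written $\nu j$.

There are $\ell=r\beta^{D-1}=(1-o(1))n/4$ leaves, and at most $(1+\varepsilon)n/4$ nodes. Give each node two visible variables $x_\nu^+,x_\nu^-$. Call the remaining $q\ge(1-\varepsilon)n/2$ visible variables *free*. A node is *open* in a state if both its variables are 0.

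*Step 2: assigning patterns to leaves.* In a random pattern, each node begins an open path down to a leaf with probability at least $1/8$. For a leaf the probability is $1/4$, and the induction step is
$$\tfrac14\big(1-(7/8)^\beta\big)\ge\tfrac18 .$$
So a pattern has no open path from a root to a leaf with probability at most $(7/8)^r\le n^{-3}$. With high probability every pattern has such a path, and the patterns are distinct.

For each pattern, choose one of its open root-to-leaf paths uniformly and assign the pattern to that leaf. The symmetries of the forest are transitive on leaves. Hence a given leaf is chosen with probability at most $1/\ell$, independently for different patterns. Its expected load is at most $(1/2-4\varepsilon+o(1))n$. By Chernoff's bound, with high probability all loads are at most
$$(1/2-3\varepsilon)n\le(1-\varepsilon)q .$$

The assignment does not depend on the free variables. By Lemma 3.1 and a union bound, with high probability the free parts of the patterns at each leaf form a generic list. Assume from now on that all these events hold.

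*Step 3: an equation for each leaf.* Put $y_\nu=x_\nu^+-2x_\nu^-$. This number lies in $\{-2,-1,0,1\}$ and determines both bits. A sum of such numbers, weighted by distinct powers of 4, determines all of them.

Number the nodes by distinct positive integers $\#\nu$, and put
$$\Psi_\nu=\sum_{\nu'\ne\nu}4^{\#\nu+\#\nu'}y_{\nu'} .$$
Then $\Psi_\nu$ is injective on the values of the other nodes. For each leaf $\nu$, Lemma 3.2 gives an affine function $A_\nu$ of the free variables with the following property:

(∗) If $\nu$ is open in $x$, then $A_\nu+\Psi_\nu=0$ exactly when $x$ is a pattern assigned to $\nu$.

*Step 4: hidden variables and tests (T1).* For each level $i$ and each possible value $j$ of $j_i$, add a selector $c_{ij}$. For $i\ge2$, add also two register variables $t_{ij}^+,t_{ij}^-$. Impose
$$\sum_jc_{ij}=1,\qquad c_{1j}+x_{(j)}^\pm\le1,\qquad c_{ij}+t_{ij}^\pm\le1\quad(i\ge2).$$
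This takes $O(r+\beta D)=O(\log n)$ variables and linear inequalities. The selectors name one path from a root to a leaf.

For $\nu=(j_1,\dots,j_i)$ put
$$m_\nu=i-c_{1j_1}-\dots-c_{ij_i}.$$
It is 0 on the selected path and at least 1 elsewhere. For an inner node $\nu$ of level $i$ put
$$F_\nu=\sum_{j=1}^\beta4^j\big(y_{\nu j}-t_{i+1,j}^++2t_{i+1,j}^-\big).$$
This is a multiple of 4. It vanishes exactly when the register of level $i+1$ contains the bits of the children of $\nu$.

*Step 5: tests (T2).* Choose $\gamma>0$ such that $\gamma|\Psi_\nu|\le1/2$ for all nodes and states. Set
$$Q_1=\gamma\sum_{\#\nu<\#\nu'}4^{\#\nu+\#\nu'}y_\nu y_{\nu'}+\gamma\sum_{\nu\text{ leaf}}y_\nu A_\nu+\sum_{\nu\text{ inner}}\big(y_\nu F_\nu+x_\nu^++x_\nu^-\big),$$
$$Q=Q_1+B\sum_\nu m_\nu(x_\nu^++x_\nu^-)+B'\Sigma ,$$
where $\Sigma$ is the sum of all free, selector and register variables. The function $Q$ is quadratic.

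Take $B$ so large that both variables of $\nu$ have positive derivative whenever $m_\nu\ge1$. Then take $B'$ so large that the variables in $\Sigma$ always have positive derivative. Apply Theorem 2.1, and regard only $x$ as visible.

**Proof:** We show that the states passing all tests correspond one to one to the patterns. Under (T1), only variables of selected nodes can fail (T2).

Let $\nu$ be selected and open, and suppose it is a root or has an open parent. The parent's term then contributes nothing to the derivatives at $\nu$. There are two cases.

- If $\nu$ is inner, its two tests are $1+G\ge0$ and $1-2G\ge0$, where $G=F_\nu+\gamma\Psi_\nu$. Together they hold exactly when $F_\nu=0$.
- If $\nu$ is a leaf, its tests are $G\ge0$ and $-2G\ge0$, where $G=\gamma(A_\nu+\Psi_\nu)$. Together they hold exactly when $A_\nu+\Psi_\nu=0$.

Suppose a state passes all tests. The selected root is open by Step 4. If the selected path is open down to an inner node of level $i$, then the register of level $i+1$ is correct. By Step 4 the selected child is open as well. By induction the whole path is open and all registers are correct. By (∗), $x$ is a pattern assigned to the selected leaf.

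Conversely, a pattern passes all tests when its assigned path is selected and the registers are correct. Each pattern is assigned to only one leaf, so this extension is unique. Theorem 2.1 adds $O(\log n)$ further variables. □

### 3.3. Complexity analysis

**THEOREM 3.2.** *Fix $0<\varepsilon\le1$. For $M$ random patterns, each of the following holds with high probability.*

*(a) If $M=\lceil(1/2+\varepsilon)n^2\rceil$ and $h=o(n)$, no quadratic energy function with $h$ hidden variables locally describes the patterns.*

*(b) If $n^{1+\varepsilon}\le M\le n^2$, no quadratic energy function with at most $(\varepsilon/6)\log n$ hidden variables has every pattern as the visible part of a strict local minimum.*

**Proof:** The patterns form any given set with probability at most $(M/2^n)^M$. By Lemma 2.1, the probability that they are locally described with $N=n+h$ variables in all is at most
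$$2^{(1/2+o(1))N^3}\,(M/2^n)^M. \tag{1}$$
This proves (a). Part (b) is proved in Appendix A.1. □

The same count shows that long weights are unavoidable. If $\Omega(n^2)$ random patterns are stored by $O(n)$ units with integer weights, then with high probability some weight has $\Omega(n)$ bits.

## 4. Storing an arbitrary WFF

### 4.1. The tradeoff between hidden variables, order and precision

**THEOREM 4.1.** *Fix $k\ge2$, and let $b$ be an integer with $n\le b\le2^{n/(k+1)}$. Every satisfiable WFF of $n$ variables is stored by an energy function of order $k$ with $O((2^n/b)^{1/k})$ hidden variables and integer weights of $O(b)$ bits. In particular, $O(2^{n/(k+1)})$ hidden variables suffice.*

*For almost all sets of models these bounds are optimal up to a constant factor, even for local description. The first is optimal among integer weights of $O(b)$ bits, and the second among all real weights.*

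**Method:** Split $x$ into $k+1$ blocks. The last has $\lfloor\log b\rfloor$ bits, and the others are as equal as possible. Each block takes $O((2^n/b)^{1/k})$ values. For the last block this follows from $b^{k+1}\le2^n$.

For block $i$ introduce an indicator $u_a^i$ for each value $a$. Require that $\sum_au_a^i=1$ and that $\sum_aa\,u_a^i$ be the binary value of the block.

Let $W(a_1,\dots,a_k)<2^b$ be the integer whose bit number $a_{k+1}$ is the truth value of the WFF at $(a_1,\dots,a_{k+1})$. Introduce a register $\rho=\sum_a2^a\rho_a$, with one bit for each value of the last block. For every value $a$ of block $k$, require
$$\Big|\rho-\sum_{a_1,\dots,a_{k-1}}W(a_1,\dots,a_{k-1},a)\,u^1_{a_1}\cdots u^{k-1}_{a_{k-1}}\Big|\le2^b(1-u^k_a).$$
Finally require $\rho_a\ge u_a^{k+1}$ for every $a$. Apply Theorem 2.1 with $Q=0$.

**Proof:** The first conditions determine the indicators. The displayed conditions then say exactly that $\rho$ is the word selected by the first $k$ blocks. The last conditions say that the selected bit of this word is 1. So each model has exactly one extension that passes the tests, and other assignments have none. There are $O((2^n/b)^{1/k})$ variables and inequalities, and all inequalities have degree at most $k-1$.

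There are $2^{2^n}-1$ nonempty sets of models. With $N$ variables in all, integer weights of $O(b)$ bits give $2^{O(bN^k)}$ functions. By Lemma 2.1, real weights give $2^{O(N^{k+1})}$ sets of local minima. Comparing these numbers proves both lower bounds. □

### 4.2. Retrieving a nearest model

One could try to query a network by clamping some visible variables. This cannot be made free of spurious minima in general.

**EXAMPLE 4.1.** Let the models be $000$ and $111$, and take an energy function of any order with any hidden variables. Among the states whose visible part is not a model, choose one of least energy, and clamp its minority bit. The clamp is consistent with a model. Yet every remaining flip leads to another non-model, so the network cannot move.

We therefore present the cue as an initial state.

**THEOREM 4.2.** *Every set of $M\ge1$ patterns in $\{0,1\}^n$ is stored by a quadratic energy function with $N=O(n+(Mn)^{1/3})$ variables that has the following property.*

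*Place any cue on the visible variables, its complement on $n$ designated hidden variables, and fixed values on the remaining ones. Then every descent ends, after $O(MN^2)$ flips, at a pattern of least Hamming distance from the cue.*

A *threshold circuit* is an acyclic circuit whose gates test integer linear inequalities in the inputs and earlier gates.

**LEMMA 4.1.** *Let $\sigma:\{0,1\}^\kappa\to\{0,1\}^\kappa$ be computed by a threshold circuit with $s$ gates. Suppose that an affine function $\pi$ with integer coefficients satisfies $\pi(\sigma(z))>\pi(z)$ whenever $\sigma(z)\ne z$. Then a quadratic energy function with $O(s+\kappa)$ variables stores the set of fixed points of $\sigma$.*

*Start with $z$ on the visible variables, its complement on $\kappa$ designated hidden variables, and 0 elsewhere. If iteration of $\sigma$ from $z$ reaches a fixed point in $T$ steps, every descent ends at that fixed point after $O((s+\kappa)(T+1))$ flips.*

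**Proof:** See Appendix A.2. □

**Proof of Theorem 4.2:** Let $m$ be the least power of two that is at least $(Mn)^{1/3}$. Let $g\ge1$ be the least power of two with $gn\ge m$, and put $\ell=gn=O(m+n)$. Then $m^2g\ge M$.

Pack the patterns, numbered $0,\dots,M-1$, into an $m\times m$ table of $\ell$-bit words $W_{ij}$, with $g$ patterns in a word. Fill unused positions with zeros. The binary digits of a pattern's index give $i$, $j$ and its position in the word.

Given $i$, $j$ and an $\ell$-bit number $\rho$, the comparison $W_{ij}\ge\rho$ takes $O(m)$ threshold gates. Decode $i$ into indicators $u_a$, test $\sum_aW_{aj'}u_a\ge\rho$ for every $j'$, and select the answer for $j'=j$. The opposite comparison is similar. Binary search therefore reads a word into a register in $\ell$ steps.

Consider the following program, whose field $x$ initially holds the cue.

1. Read the patterns in turn, keeping the first one nearest to $x$ and its index $\mu$.
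2. Read the word containing pattern $\mu$ into $\rho$.
3. Copy the kept pattern into $x$, and clear all fields other than $x$, $\mu$ and $\rho$.

The program runs for a fixed number $T=O(M\ell)$ of steps. Add a clock $\tau$ that starts at 0, grows by one at each step, and has a maximal value greater than $T$.

The state, including loop counters, has $\kappa=O(m+n)$ bits. One step takes $O(m+n)$ threshold gates. Besides the table comparison, it needs counters, decoders, selection from a word, and a comparison of two Hamming distances. The last takes $O(n)$ Boolean gates and one threshold gate.

Call a state *accepting* if all of the following hold:

- $\tau=T$ and $1\le\mu<M$;
- $\rho$ is the word containing pattern $\mu$, and $x$ is the corresponding part of $\rho$;
- all other fields are zero.

This too is tested by $O(m+n)$ gates. Let $z^*$ be the state with pattern 0 in $x$, maximal clock, and zeros elsewhere.

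Define $\sigma(z)$ to be the next state of the program if $\tau<T$, to be $z$ if $z$ is accepting, and to be $z^*$ otherwise. The fixed points correspond one to one to the patterns. The function
$$\pi(z)=(\kappa+1)\tau-\operatorname{dist}(z,z^*)$$
grows whenever the clock advances, and $z^*$ is its unique maximizer. From the initial state, iteration reaches the fixed point of a nearest pattern within $T+1$ steps. Apply Lemma 4.1, regarding only $x$ as visible. □

**COROLLARY 4.1.** *There are constants $c,C>0$ with the following property. Let $C\log n\le h\le2^{n/10}$ and $N=n+h$. With high probability, a quadratic function with $h$ hidden variables can store $\lfloor cN^3/n\rfloor$ random patterns, but none can locally describe $\lceil N^3/n\rceil$ of them.*

**Proof:** If $h$ exceeds a sufficiently large constant times $n$, use Theorem 4.2. Otherwise $N=O(n)$, and Theorem 3.1 applies with $\varepsilon=1/16$ once $c$ is small. The negative statement follows from (1), since $\lceil N^3/n\rceil\le2^{n/3}$ for large $n$. □

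### 4.3. Equivalence classes

Pinkas [1] classified energy functions by their global minima. With the total number of variables fixed, classification by local minima gives far more classes.

**THEOREM 4.3.** *Quadratic energy functions of $N$ variables have $2^{(1/2+o(1))N^3}$ different sets of local minima.*

**Proof:** The upper bound is Lemma 2.1. The lower bound is in Appendix A.3. □

For comparison we record a standard bound, proved by Chow's argument [19].

**LEMMA 4.2.** *Quadratic energy functions of $N$ variables have $2^{O(N^2\log N)}$ different sets of global minima. Hence almost every set of models on $n$ variables needs $\Omega(2^{n/2}/\sqrt n)$ hidden variables to be described by the global minima of a quadratic function.*

**Proof:** Let $\Phi(z)$ list the $d=N(N+1)/2$ nonconstant monomials of degree at most two. Let $G$ be the set of global minima of $E$. Choose at most $d+1$ points of $\Phi(G)$ that span its affine hull, and record their number and their sum. There are at most $(d+2)^{d+1}$ records.

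Suppose that $G'$, coming from another function, has the same record. The average of $E$ over the chosen points of $G'$ is then $\min E$, so all of them lie in $G$. As $E$ is affine in $\Phi$, it equals $\min E$ on all of $G'$. Thus $G'\subseteq G$, and by symmetry $G'=G$. □

## 5. Summary and conclusions

Removing spurious local minima costs nothing in the order of magnitude of Pinkas's linear bound, once a model is known. For the hardest WFFs, the use of local minima lowers the number of hidden units from about $2^{n/2}$ to $\Theta(2^{n/3})$.

For random patterns, a quadratic network with $n$ visible and $h$ hidden units has capacity $\Theta((n+h)^3/n)$ throughout the range $C\log n\le h\le2^{n/10}$. Logarithmically many hidden units thus raise the classical capacity by a factor of order $n$. The patterns are held in the weights and thresholds of the visible units, and the hidden units only select and supervise the tests.

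These results count units and allow long weights, which we have seen to be necessary. We claim no tolerance to noise in the weights or in the hidden units. The retrieval guarantee applies to the networks of Theorem 4.2 and not to those of Theorem 3.1. We have not determined the constant for $O(\log n)$ hidden units, which lies between $1/8$ and $1/2$.

## A. Proofs

### A.1. Proof of theorem: logarithmically many hidden variables are necessary

**LEMMA A.1.** *A quadratic function of $K$ variables has at most $\binom K{\lfloor K/2\rfloor}\le2^K/\sqrt K$ strict local minima.*

This bound is known [20]. We include the proof, which is Kleitman's chain argument [21].

**Proof:** Say that two states *conflict* if they can be named $v,v'$ so that $v_i=1$, $v_i'=0$ and $\partial_iE(v)\ge\partial_iE(v')$ for some $i$. Conflicting states cannot both be strict local minima. Conflict depends only on the coefficients of the terms of degree two.

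We partition the cube into blocks of pairwise conflicting states, starting from one block for $K=0$. Fixing the last variable changes only the linear and constant terms. So a block $\mathcal B$ for the first $K-1$ variables gives two blocks $\mathcal B\times\{0\}$ and $\mathcal B\times\{1\}$. Take $v\in\mathcal B$ that maximizes $\partial_KE$. The state $(v,1)$ conflicts with all of $\mathcal B\times\{0\}$, so we may move it there.

A block of size $s$ thus yields blocks of sizes $s+1$ and $s-1$, with empty blocks discarded. This is the recurrence of the symmetric chain decomposition of the cube, which has $\binom K{\lfloor K/2\rfloor}$ chains. □

**Proof of Theorem 3.2(b):** Put $H=n^{\varepsilon/6}$ and $K=\lceil36H^2\rceil$. There are at most $H$ hidden states. If the excluded function exists, fixing a suitable hidden state gives a quadratic function $E'$ of the visible variables for which at least $m=\lceil M/H\rceil$ patterns are strict local minima.

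Condition on the last $n-K$ bits of all patterns. For a quadratic $E'$, let $T_\mu\subseteq\{0,1\}^K$ be its set of strict local minima when those bits are fixed as in pattern $\mu$.

The tuple $(T_1,\dots,T_M)$ is determined by the signs of at most $MK2^K$ linear forms in at most $Kn$ coefficients of $E'$. By Section 2.3, the number of possible tuples is
$$2^{O(Kn(K+\log n))}=2^{O(n^{1+2\varepsilon/3})}.$$

Fix one tuple. By Lemma A.1, the first $K$ bits of pattern $\mu$ lie in $T_\mu$ with probability at most $1/(6H)$, independently for different $\mu$. This happens for at least $m$ patterns with probability at most
$$\binom Mm(6H)^{-m}\le(e/6)^m\le2^{-n^{1+5\varepsilon/6}}.$$
A union bound over the tuples completes the proof. □

### A.2. Proof of lemma: an energy function that iterates a map

**The variables.** There are two sides, numbered 0 and 1, and a control variable $c$. Side $c$ is *active* and the other is *passive*. Write $e=1-c$ on side 0 and $e=c$ on side 1. A prime denotes the opposite side.

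Each side has *rails* $r_{i\beta}$, for $1\le i\le\kappa$ and $\beta\in\{0,1\}$. It *holds* $z$ if $r_{i\beta}=1$ exactly when $\beta=z_i$. The visible variables are the rails $r_{i1}$ of side 0, and the designated hidden variables are its rails $r_{i0}$.

Each side also has the following *gates*, in this order. A gate $g$ has an affine test $h_g$ with odd integer values, and should be 1 when $h_g>0$.

1. Each rail $r$ has a copy, with test $2r-1$.
2. Each gate of the circuit has two gates, signaling its values 1 and 0. To obtain their tests, write the corresponding condition as $\sum a_jv_j\ge\theta$ with integer coefficients. In $2(\sum a_jv_j-\theta)+1$, replace $v_j$ by its 1-signal if $a_j\ge0$, and by one minus its 0-signal otherwise. The copies are the signals of the inputs. These tests are nondecreasing in all earlier gates. Let $o_{i\beta}$ signal that output $i$ equals $\beta$.
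3. There are gates $k_{i\beta}$ with test $2o_{i\beta}-2r'_{i,1-\beta}-1$.
4. There is a write gate $w$ with test $2\sum_{i,\beta}k_{i\beta}-2\kappa+1$.

From every test subtract a large even multiple of $1-e$, so that all tests of the passive side are negative.

**The energy.** Let
$$E_0=-\sum_g\lambda_g\,g\,h_g+\sum_{\text{sides}}(1-2w)\sum_{i,\beta}r'_{i\beta}.$$
Choose the $\lambda_g\ge1$ from the last gate to the first, so that $\lambda_g$ exceeds every change that flipping $g$ can cause in the other terms of $E_0$. This is possible because $g$ occurs elsewhere only in tests of later gates of its side and in the final sum.

Let $\Gamma$ bound the change in $E_0$ under any single flip. Let $\pi_i$ be the linear coefficients of $\pi$. Put $P=4\Gamma$ and $\Lambda=P(1+\sum|\pi_i|)$, and define
$$E=E_0+\frac P2c-\sum_{\text{sides}}e\Big(\Lambda\sum_{i,\beta}r_{i\beta}+P\sum_i\pi_ir_{i1}\Big)+3\Lambda\Big(\sum_{\text{sides}}\sum_ir_{i0}r_{i1}+\sum_{g,g'}gg'\Big).$$
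The last sum runs over gates $g$ of side 0 and $g'$ of side 1. The function $E$ is quadratic and has $O(s+\kappa)$ variables.

Say that a variable *prefers* 1 if its derivative is negative, and prefers 0 if its derivative is positive. The choice of constants gives four rules.

- **(R1)** A rail $r_{i\beta}$ whose partner $r_{i,1-\beta}$ is 1 prefers 0. An active rail whose partner is 0 prefers 1.
- **(R2)** Passive gates prefer 0. If some passive gate is 1, active gates prefer 0 too. Otherwise an active gate prefers 1 when its test is positive, and 0 when it is negative.
- **(R3)** A passive rail $r'_{i\beta}$ with copy $g'$ has derivative
$$1-2w+2\lambda_{k_{i,1-\beta}}k_{i,1-\beta}-2\lambda_{g'}g'+3\Lambda r'_{i,1-\beta},$$
where $w$ and $k_{i,1-\beta}$ belong to the active side.
- **(R4)** Suppose the active side holds $z$. If fewer than $\kappa$ passive rails are 1, flipping $c$ raises $E$. If the passive side holds $y$, the change is within $P/4$ of
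$$P(\pi(z)-\pi(y))+(1-2c)P/2 .$$

When the active side holds $z$, call a passive rail $r'_{i\beta}$ *right* if $\beta=\sigma(z)_i$, and *wrong* otherwise.

**The local minima.** At a local minimum, the active side holds some $z$ by (R1). By (R2), all passive gates are 0, and the active gates of kinds 1 and 2 evaluate the circuit at $z$.

If $w=0$, all passive rails are 0 by (R3). Then $\kappa$ of the gates $k_{i\beta}$ are 1, and $w$ prefers 1, a contradiction. So $w=1$. It follows that $k_{i\beta}=1$ exactly for $\beta=\sigma(z)_i$, and that all wrong rails are 0. Each right rail has derivative $-1$, so the passive side holds $\sigma(z)$.

By (R4), flipping $c$ now lowers $E$ unless $\sigma(z)=z$ and $c=0$. In that case (R1)–(R4) show that every variable prefers its present value. So each fixed point gives exactly one local minimum, this minimum is strict, and there are no others.

**The descents.** Divide a descent into rounds at the flips of $c$. We show that each round starts as follows.

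- The active side holds some $z$, and all its gates are 0.
- The passive rails that are 1 all agree with some $y$. Either $\pi(y)<\pi(z)$, or $y=z$ and $c=0$.
- A passive copy is 1 only if its rail is 1.

The initial state has this form, with $y=z$. Consider a round that starts in this form.

The active rails do not move, by (R1). By (R2), passive gates can only fall, and no active gate rises until all of them are 0. By (R3), a passive rail cannot fall while its copy is 1. A passive rail whose copy is 0 cannot rise while $w=0$. So until $w$ rises, the passive rails only fall. By (R4), $c$ cannot flip during this time.

The tests of kinds 1 and 2 are monotone. By induction on time, only the correct signals for input $z$ can rise, and none of them falls again. A gate $k_{i\beta}$ can rise only when $\beta=\sigma(z)_i$ and the wrong rail at $i$ is 0. Once it has risen, (R3) keeps that rail at 0 whatever the value of $w$, so the gate stays at 1.

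Hence $w$ rises only after all wrong rails are 0, and it then stays at 1. From that moment the right rails have derivative $-1$ and can only rise.

By (R4), $c$ can now flip only when the passive side holds $\sigma(z)$, and only if $\sigma(z)\ne z$ or $c=1$. After such a flip the three conditions hold again, with $(\sigma(z),z)$ in place of $(z,y)$.

Successive rounds therefore follow the iteration of $\sigma$. There are at most $T+2$ rounds, and each variable flips at most twice in a round. The descent ends at a local minimum, which must be the one belonging to the fixed point reached from $z$. □

### A.3. Proof of theorem: the number of sets of local minima

**From sign patterns to local minima.** Let $Q_0(v)$ be any quadratic function of $n$ variables. Add $\lceil\log n\rceil$ address variables $a$, give each index $j$ a distinct address $\bar\jmath$, and put
$$Q=Q_0+B\sum_jv_j\operatorname{dist}(a,\bar\jmath)+B'\sum_ia_i .$$
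Take $B$ large, and then $B'$ large. A state $(v,\bar\jmath)$ with $v_j=0$ passes (T2) exactly when $\partial_jQ_0(v)\ge0$. Every state with $v=(1,\dots,1)$ passes.

Theorem 2.1 therefore gives a quadratic function of $n+O(\log n)$ variables whose set of local minima determines which of the numbers $\partial_jQ_0(v)$ are nonnegative. So it suffices to show that the hyperplanes $\partial_jQ_0(v)=0$ cut the coefficient space of $Q_0$ into at least $2^{(1/2-o(1))n^3}$ regions.

A real hyperplane arrangement has at least as many regions as intersection subspaces. This follows from Zaslavsky's formula [22], in which each such subspace contributes a positive integer to the number of regions. The intersection subspaces correspond to the possible tuples $(Z_1,\dots,Z_n)$, where $Z_j\subseteq\{0,1\}^{n-1}$ is the zero set of $\partial_jQ_0$. We count these tuples.

**Prescribing the zero sets.** Fix $0<\varepsilon<1$ and let $n$ be large. For each $j>\varepsilon n$, choose a list of $m_j=\lfloor(1-\varepsilon)(j-1)\rfloor$ assignments to the variables other than $v_j$, whose restrictions to $v_1,\dots,v_{j-1}$ form a generic list. We construct $Q_0$ so that $Z_j$ consists of exactly these assignments for every such $j$.

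Write $w_{il}$, $i<l$, for the coefficient of $v_iv_l$, so that
$$\partial_jQ_0=A_j(v_1,\dots,v_{j-1})+\sum_{l>j}w_{jl}v_l .$$
The affine function $A_j$ consists of the linear coefficient of $v_j$ and the weights $w_{ij}$ with $i<j$. Choose the $A_j$ for $j=n,n-1,\dots$ while $j>\varepsilon n$, maintaining
$$|w_{ij}|>\sum_{l>j}|w_{il}|\qquad(i<j).$$
When we reach $j$, the earlier choices make $\sum_{l>j}w_{jl}v_l$ injective in $(v_l)_{l>j}$. Lemma 3.2 then supplies an $A_j$ with the prescribed zero set and with coefficients large enough to maintain the inequality. The remaining $A_j$ are arbitrary.

By Lemma 3.1, at least half of all lists of length $m_j$ are admissible. So there are at least $2^{(n-1)m_j}/(2\,m_j!)$ choices of $Z_j$. The logarithm of the number of tuples is at least
$$(n-O(\log n))\sum_{j>\varepsilon n}m_j=\Big(\frac{(1-\varepsilon)(1-\varepsilon^2)}2-o(1)\Big)n^3 .$$
Take $n=N-O(\log N)$, pad to $N$ variables, and let $\varepsilon$ tend to 0. □
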